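# How Far Can Regularity Be Relaxed in a Sequential Auction Market?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers one unit to $N\ge M+2$ unit-demand buyers, who can afterwards bid for $M$ identical units in a rival's uniform-price auction with no reserve. Values are private and i.i.d., with a continuous positive density on a bounded interval. For $M=1$ and increasing virtual values, Hendricks and Wiseman show that a modified third-price auction is optimal and has a truthful ex post equilibrium. We find how far their regularity assumption can be weakened. Suppose that the positive part of the virtual value and the function $\lambda x-(1-F(x))/f(x)$ are both nondecreasing. If $\lambda\le M+1$, their rule remains optimal. For every $\lambda>M+1$, there are such distributions on which every ex post incentive compatible mechanism earns an arbitrarily small share of the optimal revenue. The mechanism that does better sells only when two marginal bids fall in the same bracket. Without regularity, for values in $[1,H]$ and fixed $M$ and $N$, the worst-case ratio of Bayesian to ex post revenue is $(\kappa_M+o(1))\ln H$ as $H\to\infty$. The constant is explicit, and $\kappa_1\approx0.204$.

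## 1 Introduction

A buyer who loses one auction can often try again in another. The first seller then has two things to offer: her unit, and the lower price that prevails in the later auction once a strong bidder has left the market. Hendricks and Wiseman [6] show how she should charge for both. When the later seller runs a second-price auction with no reserve, the optimal mechanism sells to the second-highest bidder, provided that his bid clears a threshold determined by the third-highest bid. The top two bidders both pay. Truthful bidding is an ex post equilibrium, so incentives do not depend on what buyers believe about each other.

That result assumes that the virtual value $\psi(x)=x-(1-F(x))/f(x)$ is increasing. For a monopolist, the assumption is only a convenience. If it fails, she irons, and an ex post mechanism is still optimal (Myerson [10]). We ask whether the same is true for a seller who precedes a rival, and we find that it is not.

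We use the model of [6], with a rival who sells $M\ge1$ units and sets no reserve. Throughout, values are i.i.d. with a continuous positive density on a bounded interval. By a *threshold auction* we mean the $M$-unit version of the Hendricks–Wiseman auction, with any threshold function. The best threshold auction is the natural ironed form of their mechanism.

Our main result locates the point at which their theorem stops being true. Let $\psi_\lambda(x)=\lambda x-(1-F(x))/f(x)$, and consider distributions for which $\max\{\psi,0\}$ and $\psi_\lambda$ are nondecreasing. The first condition ensures that a monopolist could simply use a second-price auction with a reserve. The second is ordinary regularity at $\lambda=1$ and weakens as $\lambda$ grows. If $\lambda\le M+1$, a threshold auction is optimal (Theorem 3). If $\lambda>M+1$, by however little, ex post mechanisms guarantee no positive share of the optimal revenue (Theorem 10). This holds for every $N\ge M+2$, even if the mechanisms are randomized, asymmetric, and tailored to the distribution.

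The intuition is clearest when $M=1$. A sale is then a public good for the top two buyers, and its value to both depends on the *lower* of their two values. The seller would like to learn that value without leaving the higher buyer a rent. She can do so by dividing the range of values into brackets and selling only if the top two bids land in the same bracket. A buyer who shades his bid into a lower bracket gains only if his opponent happens to be there. Ex post incentive compatibility rules this scheme out, because a buyer who knew his opponent's bracket would join it.

These *bracket auctions* are useful beyond our examples. Combined with threshold auctions, they beat every threshold auction whenever the best threshold jumps over suboptimal levels (Theorem 9). We also find the largest possible gain. For values in $[1,H]$ and fixed $M$ and $N$, the worst-case ratio of Bayesian to ex post revenue is asymptotic to $\kappa_M\ln H$. If the number of buyers may vary with $M$, the worst case is $1+\ln(1+(M+1)(H-1))$ up to an absolute constant factor (Theorem 11). The ratio is therefore unbounded as $M$ grows, even if all values are within one percent of each other.

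The closest work is [6]. Its revenue formula and pointwise method underlie Section 3, and it states the $M$-unit allocation rule as an extension. Charging buyers for the effect of an allocation on their later payoffs goes back to Jehiel et al. [7]. The scale $\psi_\lambda$ is the $\lambda$-regularity of Schweizer and Szech [12], used here with $\lambda>1$. Lebrun [8] finds that a generalized concavity condition of this kind governs a different question, the existence of equilibria with declining prices in sequential second-price auctions.

Our results also bear on the equivalence of Bayesian and dominant-strategy implementation, which Manelli and Vincent [9] and Gershkov et al. [4] establish for independent one-dimensional private values and linear utility. The equivalence is known to fail with interdependent values [4], with payoffs that are not linear in a single index of the type (Whitmeyer [13]), and with several goods (Yao [15]). Fu et al. [3] obtain an unbounded revenue gap from correlated values and ex post participation constraints. Here values are i.i.d., private, and one-dimensional, and the unbounded gap comes from the later auction alone. That auction creates a common value equal to a minimum of types. Bergemann et al. [1] and Goyal and Narayanan [5] study auctions in which the common value is a maximum.

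We borrow three further ideas. The factor of two in Theorem 5 follows Ronen's [11] accounting for the lookahead auction. Our brackets are linked by indifference at their boundaries, as in Crawford and Sobel [2]. The Appendix uses a finite version of the extreme-point characterization of Yang and Zentefis [14].

Section 2 sets out the model. Section 3 extends the Hendricks–Wiseman theorem, and Section 4 bounds all ex post mechanisms. Section 5 introduces bracket auctions, and Section 6 uses them to show that the extension cannot go further. Section 7 measures the gap, and Section 8 concludes.

## 2 Model

The seller has one unit, which she values at zero. A rival later sells $M\ge1$ identical units to the $M$ highest remaining bidders at the highest rejected bid. Write $n=M+1$ for the total supply. There are $N\ge n+1$ risk-neutral buyers with unit demand. In the rival's auction they bid their values, which is weakly dominant.

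Values are drawn independently from $F$, which has a continuous, strictly positive density $f$ on $[\underline x,\bar x]$, where $0\le\underline x<\bar x<\infty$. The order statistics are $X_{(1)}\ge\dots\ge X_{(N)}$, and ties are broken by index. Let
$$\bar F=1-F,\qquad h=\bar F/f,\qquad \psi_\lambda(x)=\lambda x-h(x),\qquad \psi=\psi_1,\qquad \psi^+=\max\{\psi,0\}.$$

A direct mechanism maps reports to allocation probabilities $P_i$, with $\sum_iP_i\le1$, and to integrable transfers. Transfers depend on reports only.

Fix buyer $i$, and suppose that his opponents report truthfully. Let $y$ and $z$ be the $M$-th and $(M+1)$-th highest of their values. If the seller withholds her unit, a buyer of value $x$ earns $(x-y)^+$ in the rival's auction. If she gives it to one of his $M$ strongest opponents, he earns $(x-z)^+$. Giving it to any other opponent has no effect on him. Let $S_i$ be the probability that one of the $M$ strongest receives it. His gain relative to withholding, before transfers, is
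$$P_i\min\{x,y\}+S_i\,(\min\{x,y\}-z)^+. \tag{1}$$
His *net gain* is (1) minus his transfer.

A mechanism is *Bayesian incentive compatible* if truthful reporting maximizes every type's expected net gain. It is *ex post incentive compatible* if truthful reporting maximizes net gain at every profile of opponents' values. Let $V_i(x)$ be the expected net gain of a truthful buyer. The harshest threat against a buyer who stays away is to withhold the unit, so, as in [6], individual rationality means $V_i\ge0$.

Let $R_B$ and $R_E$ be the suprema of expected revenue over individually rational mechanisms that are Bayesian and ex post incentive compatible, respectively. Both use the same interim participation constraint.

We will often condition on $X_{(n+1)}=z$. Given that event, and given the identities and values of the lowest $N-n$ buyers, the other $n$ values are i.i.d. draws from $F$ truncated below at $z$. The law of $X_{(n+1)}$ is
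$$\binom Nn\bar F(z)^n\,dG(z),\qquad\text{where } G=F^{N-n}. \tag{2}$$
Finally, let $Q=n\binom Nn$.

## 3 The Optimal Mechanism when $\psi_n$ Is Nondecreasing

Fix a Bayesian incentive compatible mechanism. For a given report, a buyer's expected total payoff is an average of $x$, $(x-z)^+$, and $(x-y)^+$, less a constant. It is convex in $x$ with slope in $[0,1]$, and it is differentiable because $y$ and $z$ have no atoms. At a truthful report $s$, the slope is $\Pr(y<s)+W_i(s)$, where
$$W_i(s)=E\big[P_i\mathbf 1\{s<y\}+S_i\mathbf 1\{z<s<y\}\ \big|\ X_i=s\big].$$
By incentive compatibility, that slope is a subgradient of the equilibrium payoff at $s$. Hence
$$\Pr(y<s)+W_i(s)\ \text{ is nondecreasing},\qquad V_i(x)=V_i(\underline x)+\int_{\underline x}^xW_i(s)\,ds. \tag{3}$$

Let $p$ be the probability that the unit goes to one of the top $n$ buyers. For $k>n$, let $p^k$ be the probability that it goes to the $k$-th highest. The event $z<s<y$ says that buyer $i$ ranks $n$-th, and in that event $P_i+S_i=p$. Integrating (3) gives
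$$\sum_iE[V_i(X_i)]=\sum_iV_i(\underline x)+E\Big[p\,h(X_{(n)})+\sum_{k>n}p^kh(X_{(k)})\Big].$$
By (1), the buyers' gains sum to $nX_{(n)}-MX_{(n+1)}$ if the unit goes to one of the top $n$. They sum to $X_{(k)}$ if it goes to the $k$-th highest, $k>n$. Subtracting the rents yields the formula of [6], here for $M$ rival units.

**Lemma 1.** *Let $J=\psi_n(X_{(n)})-MX_{(n+1)}$. The expected revenue of a Bayesian incentive compatible mechanism is*
$$E\Big[pJ+\sum_{k>n}p^k\psi(X_{(k)})\Big]-\sum_iV_i(\underline x).$$

**Definition 2.** A *threshold auction* is given by a measurable function $a(z)\in[z,\bar x]$. Let $z$ be the $(n+1)$-th highest report. The unit goes to the $n$-th highest bidder if his report is at least $a(z)$. In that case he pays $a(z)$, and each higher bidder pays $a(z)-z$. Otherwise there is no sale and no payment.

Threshold auctions are ex post incentive compatible and individually rational. A buyer who ranks outside the top $n$ has net gain zero. If he ranks inside and a sale occurs, his net gain is $\min\{x,y\}-a(z)$ when $x\ge z$, and at most zero when $x<z$. Truthful reporting gives him $(\min\{x,y\}-a(z))^+$, which is the best of these outcomes.

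Let $R_T$ be the highest revenue of a threshold auction, so that $R_T\le R_E\le R_B$. Define
$$\Pi_z(a)=(na-Mz)\bar F(a)^n,\qquad \Pi^*(z)=\max_{a\in[z,\bar x]}\Pi_z(a).$$
By (2),
$$R_T=\binom Nn\int\Pi^*(z)\,dG(z),\qquad\text{so}\qquad E[X_{(n+1)}]\le R_T\le Q\max_a a\bar F(a)^n. \tag{4}$$
The lower bound is the revenue of the must-sell auction, $a(z)=z$.

Now suppose that $\psi_n$ is nondecreasing. Selling if and only if $J\ge0$ is then a threshold rule, so Lemma 1 gives $R_T=E[J^+]$. For $k>n$,
$$J\ge\psi_n(X_{(k)})-MX_{(n+1)}=\psi(X_{(k)})-M\big(X_{(n+1)}-X_{(k)}\big).$$
In particular, $J\ge\psi(X_{(n+1)})$. If $N=n+1$, or if $\psi^+$ is nondecreasing, it follows that $\psi(X_{(k)})\le J^+$ for all $k>n$. In any case,
$$\psi(X_{(k)})-J^+\le\min\big\{X_{(k)},\,M(X_{(n+1)}-X_{(k)})\big\}\le\tfrac Mn X_{(n+1)}.$$
Combining these bounds with Lemma 1 and (4) proves the following.

**Theorem 3.** *Suppose that $\psi_n$ is nondecreasing, as it is when $\psi_\lambda$ is nondecreasing for some $\lambda\le M+1$. Then $R_B\le(1+M/n)R_T$. If in addition $\psi^+$ is nondecreasing or $N=M+2$, then $R_B=R_T$, and the threshold auction that sells if and only if $J\ge0$ is optimal.*

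## 4 Ex Post Mechanisms

We now drop all monotonicity assumptions on $F$. Fix $z$, and let
$$\theta(s)=E[p\mid X_{(n)}=s,\ X_{(n+1)}=z].$$
Because $-\Pi_z'(s)=(\psi_n(s)-Mz)\,n\bar F(s)^Mf(s)$, we have
$$\bar F(z)^n\,E[pJ\mid X_{(n+1)}=z]=\int_z^{\bar x}\theta(s)\,(-\Pi_z'(s))\,ds. \tag{5}$$

Ex post incentive compatibility does not make $p$ monotone in every report, since (1) is flat in $x$ above $y$. It does make $\theta$ monotone.

**Lemma 4.** *In an ex post incentive compatible mechanism, $\theta$ is nondecreasing.*

*Proof.* Fix the set $I$ of the top $n$ buyers and the values of the others, the highest of which is $z$. On profiles where all values in $I$ exceed $z$, we have $p=\sum_{j\in I}P_j$. For $i\in I$, Expression (1) becomes $p\cdot(\min\{x,y\}-z)+zP_i$. Adding the two incentive constraints between his types $x$ and $x'$, with the other values fixed, gives
$$\big(p(x')-p(x)\big)\big(\min\{x',y\}-\min\{x,y\}\big)\ge0.$$
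So raising the strictly lowest value in $I$, to any higher level, cannot reduce $p$.

Take $z<s<t<\bar x$. Give buyer $i\in I$ the value $s$, and draw the other values in $I$ independently from $F$ truncated below at $s$. Raise buyer $i$'s value to $t$. Then, in increasing order, replace each value in $I$ that is below $t$ with a fresh draw from $F$ truncated below at $t$.

With probability one, every step raises the strictly lowest value in $I$, so $p$ never falls. At the end, buyer $i$ has value $t$, and the other values in $I$ are i.i.d. from $F$ truncated below at $t$. Now average over $I$, $i$, and the lower values, whose conditional law does not depend on $s$. This gives $\theta(s)\le\theta(t)$. ∎

A nondecreasing function with values in $[0,1]$ is, almost everywhere, an average of indicators $\mathbf 1\{s\ge a\}$ with $a\in[z,\bar x]$. The right side of (5) is therefore at most $\Pi^*(z)$, and so $E[pJ]\le R_T$. The remaining terms in Lemma 1 contribute at most $E[X_{(n+1)}]$, because $\psi(x)\le x$.

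If $\psi^+$ is nondecreasing, we can say more. Given $X_{(n+1)}=z$, the integrand in Lemma 1 is at most $pJ+(1-p)\psi^+(z)$. If $\psi(z)\le0$, this equals $pJ$. If $\psi(z)>0$, then $J\ge\psi(X_{(n)})\ge\psi(z)$, so it is at most $J$, whose conditional mean is $\Pi_z(z)/\bar F(z)^n$. In both cases the conditional mean is at most $\Pi^*(z)/\bar F(z)^n$. We have proved the next result.

**Theorem 5.** *For every $F$ in our model, $R_E\le R_T+E[X_{(n+1)}]\le2R_T$. If $\psi^+$ is nondecreasing, then $R_E=R_T$.*

## 5 Bracket Auctions

To earn much more than $R_T$, the seller needs a probability of sale $\theta$ that sometimes falls. The following auction has that feature.

**Definition 6.** A *bracket auction* specifies, for each $z$, a finite and possibly empty list of cutoffs $z<b_1<\dots<b_K<\bar x$. Bracket $k$ is $[b_k,b_{k+1})$ for $k<K$, and bracket $K$ is $[b_K,\bar x]$. The seller uses the list for $z$ equal to the $(n+1)$-th highest report.

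1. **Allocation rule:** She sells to the $n$-th highest bidder if and only if the $M$-th and $n$-th highest reports lie in the same bracket.
2. **Transfers:** The recipient pays $z$. In addition, each of the top $n$ bidders whose report lies in bracket $k$ pays a fee $c_1+\dots+c_k$, whether or not there is a sale. Here
$$\bar F(z)^Mc_k=(b_k-z)(u_k^M-u_{k+1}^M)-Mu_k^{M-1}\int_{b_{k-1}}^{b_k}(s-z)f(s)\,ds, \tag{6}$$
where $u_k=\bar F(b_k)$, $u_{K+1}=0$, and the integral is omitted for $k=1$.

The fees make a buyer at a cutoff indifferent between the reports on either side of it. The first increment $c_1$ is always positive. All incentive constraints hold as long as the others are nonnegative.

**Lemma 7.** *If every $c_k\ge0$, the bracket auction is Bayesian incentive compatible and individually rational, even for a buyer who knows the $(M+1)$-th highest value $z$ among his opponents. Moreover, $V_i(\underline x)=0$.*

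*Proof.* Condition on the buyer's $z$. His $M$ strongest opponents have i.i.d. values from $F$ truncated below at $z$.

A report that lies in no bracket gives net gain zero. He pays nothing, and the unit is either withheld or given to the opponent with value $z$. A report in a bracket puts him in the top $n$. If $x\le z$, such a report gives net gain at most zero, so truthful reporting is optimal.

Let $x>z$. A sale is then worth $\min\{x,y\}-z$ to him before the fee, whether or not he is the recipient. Let $B_l$ be the event that $y$ lies in bracket $l$. Let $C_l\subseteq B_l$ be the event that, in addition, none of the other $M-1$ strongest opponents lies in that bracket. Set $C_0=\emptyset$. If he reports in bracket $k$, the indicator of a sale is
$$\mathbf 1_{B_k}+\sum_{l<k}(\mathbf 1_{B_l}-\mathbf 1_{C_l})=\sum_{l\le k}(\mathbf 1_{B_l}-\mathbf 1_{C_{l-1}}).$$
His expected net gain is therefore $\sum_{l\le k}(D_l(x)-c_l)$, where
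$$D_l(x)=E\big[(\min\{x,y\}-z)(\mathbf 1_{B_l}-\mathbf 1_{C_{l-1}})\ \big|\ z\big].$$

Expression (6) says that $c_l=D_l(b_l)$. On $[z,b_l]$, the function $D_l$ is linear minus concave, hence convex, and $D_l(z)=0\le c_l$. So $D_l(x)\le c_l$ for $x\le b_l$. Above $b_l$, the $C_{l-1}$ term is constant and the $B_l$ term is nondecreasing, so $D_l(x)\ge c_l$. Truthful reporting collects exactly the terms with $b_l\le x$. It is thus optimal, and its expected net gain is nonnegative. ∎

Given $X_{(n+1)}=z$, each of the top $n$ buyers pays the increment $c_k$ with probability $u_k/\bar F(z)$. By (2), expected fees are
$$Q\int\sum_k u_k\bar F(z)^Mc_k\ dG(z). \tag{7}$$

The seller need not charge anyone when there is no sale. By Lemma 7, a truthful buyer's fee is a fraction, at most one, of his expected gain from sales given his report and $z$. She can instead charge that fraction of his reported realized gain. Incentives and revenue are unchanged, and no truthful buyer ever has a negative net gain.

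### 5.1 Example: Three bidders, clustered valuations

Let $M=1$ and $N=3$. Values lie in $[0,1)$, $[1,4)$, and $[4,5]$ with probabilities $0.8$, $0.1$, and $0.1$. We report limits as the mass in each interval concentrates at its left end.

For $z$ near $0$, $1$, and $4$, the value $\Pi^*(z)$ approaches $0.08$, $0.07$, and $4\bar F(z)^2$. So $R_T\to3(0.064+0.007)+0.004=0.217$. Also, $E[X_{(3)}]\to0.011$.

For the bracket auction, use whichever of the cutoffs $1$ and $4$ exceed $z$. For $z$ near $0$, the two values of $\bar F(z)c_k$ are $0.1$ and $0.3$. For $z$ near $1$, the single value is $0.3$. Expression (7) gives fees of $0.258$, and the price $z$ adds $0.003$.

**Table 1: Limiting revenues in the example**

| Mechanism | Revenue |
|---|---|
| Must-sell auction | 0.011 |
| Best threshold auction | 0.217 |
| Any ex post mechanism (Theorem 5) | at most 0.228 |
| Bracket auction | 0.261 |

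The bracket auction gives up some sales. In the limit, it takes the buyers' entire gain on the sales that remain.

## 6 When $\psi_n$ Is Not Monotone

The fees have a simple geometric lower bound. For $A>0$ and $s>x_0$, define the Pareto curve
$$\Gamma(s)=\Big(\frac{A}{s-x_0}\Big)^{1/n}.$$
If $\bar F$ meets this curve at two successive cutoffs, the seller can charge for the area between the two curves.

**Lemma 8.** *Let $k\ge2$ and $x_0\le z$. Suppose that $\bar F=\Gamma$ at $b_{k-1}$ and $b_k$, and that $u_{k+1}/u_k\le u_k/u_{k-1}$. Then*
$$u_k\bar F(z)^Mc_k\ \ge\ \Delta_k\equiv Mu_k^M\int_{b_{k-1}}^{b_k}\big(\Gamma(s)-\bar F(s)\big)\,ds.$$

*Proof.* Let $\rho=u_k/u_{k-1}$. All integrals are over $[b_{k-1},b_k]$. By (6), $\bar F(z)^Mc_k$ is at least
$$d(z)=(b_k-z)(1-\rho^M)u_k^M-Mu_k^{M-1}\int(s-z)f(s)\,ds.$$
The slope of $d$ is $u_k^M[M(1/\rho-1)-(1-\rho^M)]\ge0$, so $d(z)\ge d(x_0)$. Since $b_{k-1}-x_0=\rho^n(b_k-x_0)$,
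$$\int(s-x_0)(-\Gamma'(s))\,ds=\frac1n\int\Gamma(s)\,ds=\frac1M(b_k-x_0)u_k(1-\rho^M). \tag{8}$$
The two curves agree at the endpoints. Integration by parts therefore shows that $\int(s-x_0)f(s)\,ds$ equals (8) minus $\int(\Gamma-\bar F)$. Substituting gives $u_kd(x_0)=\Delta_k$. ∎

### 6.1 If the best threshold jumps

Suppose that for some $z^*\in(\underline x,\bar x)$, the function $\Pi_{z^*}$ has maximizers $b_1<b_2$ on $[z^*,\bar x]$ with a non-maximizer between them. Since $\Pi^*(z^*)>0=\Pi_{z^*}(\bar x)$, we have $b_2<\bar x$.

Set $x_0=Mz^*/n<z^*$ and $A=\Pi^*(z^*)/n$. Then $\bar F\le\Gamma$ on $[b_1,b_2]$, with equality at both ends. For $z$ slightly below $z^*$, Lemmas 7 and 8 show that the bracket auction with these two cutoffs is incentive compatible.

Its probability of sale is $\theta(s)=1-(u_2/\bar F(s))^M$ on $[b_1,b_2)$, with $\theta=0$ below and $\theta=1$ above. The right side of (5) is
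$$T(z)=\int_{b_1}^{b_2}\theta(s)(-\Pi_z'(s))\,ds+\Pi_z(b_2).$$
Because $\theta'<0$ on $(b_1,b_2)$, integration by parts gives
$$T(z^*)-\Pi^*(z^*)=\int_{b_1}^{b_2}\big(\Pi^*(z^*)-\Pi_{z^*}(s)\big)(-\theta'(s))\,ds>0.$$

By continuity, $T>\Pi^*$ on an interval just below $z^*$. Use the bracket auction when $z$ is in that interval, and the best threshold auction otherwise. The combination is incentive compatible and individually rational. Each part has those properties conditional on $z$, and in both parts a buyer outside the top $n$ has net gain zero. Lemma 1, (2), and (5) show that it earns more than $R_T$.

**Theorem 9.** *If for some $z\in(\underline x,\bar x)$ the maximizers of $\Pi_z$ on $[z,\bar x]$ do not form an interval, then $R_B>R_T$. If $\psi^+$ is also nondecreasing, then $R_B>R_E$.*

### 6.2 If $\lambda>M+1$

We now accumulate such gains over many brackets. Take cutoffs $\underline x<b_1<\dots<b_K<\bar x$ and a Pareto curve with $x_0\le\underline x$. Suppose that $\bar F(b_k)=\Gamma(b_k)$ for all $k$, that $u_1,\dots,u_K$ is a geometric sequence, and that every $\Delta_k\ge0$. For each $z$, use the cutoffs above $z$. Lemmas 7 and 8 and Expression (7) give
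$$R_B\ge Q\sum_{k=2}^KG(b_{k-1})\,\Delta_k. \tag{9}$$

Fix $\lambda>n$, and choose $\eta\in(0,1)$ so small that
$$\frac{n}{1-\eta}+\frac{2\pi n\eta}{(1-\eta)^2}\le\lambda. \tag{10}$$
For an integer $K\ge2$, define
$$\bar F(s)=s^{-1/n}\exp\Big(-\frac{\eta}{2\pi n}\big(1-\cos(2\pi\ln s)\big)\Big)\qquad\text{for }1\le s\le e^K.$$
This curve lies below $s^{-1/n}$ and is tangent to it at each $e^k$. Beyond $e^K$, continue along the tangent line until it reaches zero at $\bar x=(n+1)e^K$. The density is continuous and positive. By convexity, $\bar F(s)\le s^{-1/n}$ on the whole support.

On $[1,e^K]$,
$$h(s)=\frac{ns}{1+\eta\sin(2\pi\ln s)}.$$
Here $h(s)>s$, so $\psi<0$, and $h'\le\lambda$ by (10). On $[e^K,\bar x]$, $h(s)=\bar x-s$ is decreasing. Both $\psi^+$ and $\psi_\lambda$ are therefore nondecreasing. Theorem 5 and (4) give
$$R_E=R_T\le Q.$$

Apply (9) with $\Gamma(s)=s^{-1/n}$ and $b_k=e^k$. The substitution $s=e^k\xi$ shows that every $\Delta_k$ equals
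$$\Delta=M\int_{1/e}^1\xi^{-1/n}\Big[1-\exp\Big(-\frac{\eta}{2\pi n}\big(1-\cos(2\pi\ln\xi)\big)\Big)\Big]d\xi>0,$$
which does not depend on $K$. Hence
$$R_B/R_E\ \ge\ (1-e^{-1/n})^{N-n}\,(K-1)\,\Delta.$$
Letting $K$ grow proves our main result.

**Theorem 10.** *Let $M\ge1$, $N\ge M+2$, $\lambda>M+1$, and $\varepsilon>0$. There is a distribution with a continuous positive density on a bounded interval, with $\psi^+$ and $\psi_\lambda$ nondecreasing, for which $R_E$ is less than $\varepsilon$ times the revenue of an incentive compatible, individually rational bracket auction. In particular, $R_E<\varepsilon R_B$.*

Theorems 3 and 10 together settle the worst case at every $\lambda$. Over distributions with $\psi^+$ and $\psi_\lambda$ nondecreasing,
$$\inf_F\frac{R_T}{R_B}=\inf_F\frac{R_E}{R_B}=\begin{cases}1&\text{if }0\le\lambda\le M+1,\\[2pt] 0&\text{if }\lambda>M+1.\end{cases}$$

## 7 Revenue Comparisons

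How fast can the gap grow with the range of values? Let $\mathcal F_H$ be the set of distributions with a continuous positive density on $[1,H]$. Define
$$\phi(\rho)=1-n\rho^M+M\rho^n,\qquad \kappa_M=\max_{0<\rho<1}\frac{\phi(\rho)}{n\ln(1/\rho)}.$$
For a single rival unit, $\phi(\rho)=(1-\rho)^2$ and $\kappa_1\approx0.204$.

**Theorem 11.**

*(a) Fix $M\ge1$ and $N\ge M+2$. As $H\to\infty$, the suprema of $R_B/R_E$ and of $R_B/R_T$ over $\mathcal F_H$ are both $(\kappa_M+o(1))\ln H$.*

*(b) Let $M\ge1$, $H>1$, and $\ell=\ln(1+n(H-1))$. For every $N\ge M+2$ and $F\in\mathcal F_H$, we have $R_B\le(1+\ell)R_T$. For $N=M+2$, the supremum of $R_B/R_E$ over $\mathcal F_H$ is at least $(1+\ell)/120$.*

The proof is in the Appendix. Both lower bounds are achieved by bracket auctions, while the upper bounds apply to all Bayesian mechanisms.

The constant $\kappa_M$ reflects a tradeoff in the width of the brackets. Suppose that a value which reaches a bracket goes beyond it with probability $\rho$. Then $\phi(\rho)$ is the probability that at least two of $n$ such values stay inside, so that a sale occurs. Along a Pareto curve, the bracket uses up $n\ln(1/\rho)$ of the available range $\ln H$. Wide brackets sell more often, but fewer of them fit.

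## 8 Concluding Remarks

For a monopolist with independent private values, ex post incentive compatibility costs nothing. For a seller who precedes a rival, it costs nothing on a class of distributions well beyond the regular ones. Just outside that class it can cost almost all of her revenue. The seller recovers revenue by refusing to sell when the two marginal bids are in different brackets, a rule that works only because buyers are unsure of each other's values.

Three limits of the analysis should be stated. First, we have not characterized the optimal Bayesian mechanism for every irregular distribution; our bounds are sharp in the worst case. Second, Lemma 4 uses the absence of atoms, and we make no claim about ex post revenue when exact ties have positive probability. Third, like [6], we evaluate each mechanism at its truthful equilibrium. A bracket auction may have other equilibria, and we do not know how much of the gap survives if revenue must be guaranteed in all of them.

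## 9 Appendix: Proving Theorem 11

### 9.1 Upper bound in (a)

We show that, for every $F\in\mathcal F_H$,
$$R_B\le\big(\kappa_M\ln H+1+Q+2Q(N-n)\big)R_T. \tag{11}$$
Set $\bar F=1$ on $[0,1]$. We will use $0\le\phi(\rho)\le1-\rho^n$, together with
$$1\le\int_0^H\bar F^{\,n+1}\le E[X_{(n+1)}]\le R_T. \tag{12}$$

*Reduction to partitions.* Let $g(u)$ be the probability of at least $M$ successes in $N-1$ independent trials with success probability $u$. Then $\Pr(y>s)=g(\bar F(s))$. Given an incentive compatible, individually rational mechanism, let
$$\Lambda=g(\bar F)-\frac1N\sum_iW_i.$$
By (3), $\Lambda$ is nonincreasing. Because $P_i+S_i\le1$, we also have $0\le\Lambda\le g(\bar F)$. Since $J\le\psi_n(X_{(n)})$ and $\psi\le\psi_n$, Lemma 1 bounds revenue by
$$\sum_i\int_1^H\psi_nW_if\,ds=N\int_1^H(nsf-\bar F)\big(g(\bar F)-\Lambda\big)\,ds. \tag{13}$$

Take an equally spaced grid $1=s_0<\dots<s_m=H$, and replace $\Lambda$ on $[s_{l-1},s_l)$ by $\Lambda_l=\Lambda(s_l)$. The change in (13) vanishes as $m\to\infty$. The new expression is affine on the polytope
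$$\Lambda_1\ge\dots\ge\Lambda_m\ge0,\qquad\Lambda_l\le g(\bar F(s_l)),$$
so it is maximized at a vertex.

At a vertex, each maximal run of equal coordinates meets the upper bound at its last index. For the final run, this holds because $\Lambda_m=0=g(0)$. Any other run that did not meet the bound could be moved slightly in both directions.

It therefore suffices to bound $\sum_kI_k$ for an arbitrary partition $1=b_1<\dots<b_{K+1}=H$, where $u_k=\bar F(b_k)$ and
$$I_k=N\int_{b_k}^{b_{k+1}}(nsf-\bar F)\big(g(\bar F)-g(u_{k+1})\big)\,ds.$$

*One interval.* Write $v=u_{k+1}$ and $\phi_k=\phi(u_{k+1}/u_k)$. We have $Ng'(u)=QMu^{M-1}(1-u)^{N-n}$. So for $u\ge v$,
$$0\le Q(u^M-v^M)-N\big(g(u)-g(v)\big)\le Q(N-n)u^n.$$
It follows that
$$I_k\le Q\int_{b_k}^{b_{k+1}}(nsf-\bar F)(\bar F^M-v^M)\,ds+Q(N-n)\int_{b_k}^{b_{k+1}}\bar F^{\,n+1}.$$

Let $\Phi(u)=u^n-nuv^M+Mv^n$, so that $\Phi(v)=0$ and $\Phi(u_k)=u_k^n\phi_k$. Differentiation verifies that
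$$(nsf-\bar F)(\bar F^M-v^M)=-\frac{d}{ds}\big[s\,\Phi(\bar F(s))\big]-Mv^M(\bar F-v).$$
Since $\bar F\ge v$ on the interval, the first integral is at most $b_ku_k^n\phi_k$. By (12),
$$\sum_kI_k\le\sum_kQb_ku_k^n\phi_k+Q(N-n)R_T. \tag{14}$$

*Comparison with threshold auctions.* For $z\le a$, we have $\Pi^*(z)\ge n(a-z)\bar F(a)^n$. Also, $1-G\le(N-n)\bar F$. So (4) gives
$$R_T\ge Q\bar F(a)^n\int(a-z)^+dG(z)\ge Q\bar F(a)^n\Big(a-(N-n)\int_0^a\bar F\Big).$$
Taking $a=b_k$ and multiplying by $\phi_k$, we obtain
$$Qb_ku_k^n\phi_k\le R_T\,\phi_k+Q(N-n)(u_k^n-u_{k+1}^n)\int_0^{b_k}\bar F. \tag{15}$$
Because $\sum_{k:\,b_k>s}(u_k^n-u_{k+1}^n)\le\bar F(s)^n$, the last terms in (15) sum to at most $Q(N-n)R_T$, by (12).

Let $j$ be the last index with $u_j^n\ge1/H$. For $k\le j$, use (15) and
$$\sum_{k\le j}\phi_k\le1+\kappa_M\sum_{k<j}\ln\frac{u_k^n}{u_{k+1}^n}\le1+\kappa_M\ln H.$$
The terms of (14) with $k>j$ sum to at most $QHu_{j+1}^n\le Q\le QR_T$. Adding the pieces gives (11).

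### 9.2 Upper bound in (b)

By individual rationality, revenue is at most the buyers' expected total gain. That gain never exceeds $Y=nX_{(n)}-MX_{(n+1)}$, and $1\le Y\le1+n(H-1)$.

Condition on $X_{(n+1)}=z$, and let $\tau=\Pi^*(z)/\bar F(z)^n\ge z\ge1$. For $t\ge z$, the threshold $a=(t+Mz)/n$ shows that $t\Pr(Y\ge t\mid z)\le\tau$. For $t<z$, the same bound follows from $\tau\ge z$. Hence $E[Y\mid z]\le1+\tau\ell\le(1+\ell)\tau$. The expectation of $\tau$ is $R_T$.

### 9.3 Lower bounds

Take $x_0\in\{0,1\}$ and points $1=b_0<b_1<\dots<b_K<b_{K+1}=H$. Suppose that the numbers $u_k=\Gamma(b_k)$, $1\le k\le K$, are below one and geometric with ratio $\rho$. Set $u_0=1$ and $u_{K+1}=0$.

Consider a sequence in $\mathcal F_H$ along which $\bar F(b_k)=u_k$ and the mass of each interval concentrates at its left end. That is, $\bar F(s)\to u_{k+1}$ for $s\in(b_k,b_{k+1})$. Three limits hold along the sequence.

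First, by (8),
$$\Delta_k\to Mu_k^M\int_{b_{k-1}}^{b_k}(\Gamma-u_k)=A\big[n(1-\rho^M)-M(1-\rho^n)\big]=A\phi(\rho)>0.$$
So (9) eventually applies, and
$$\liminf R_B\ge QA\,\phi(\rho)\sum_{k=2}^K(1-u_{k-1})^{N-n}. \tag{16}$$

Second, $\Pr(X_{(n+1)}>s)\le\binom N{n+1}\bar F(s)^{n+1}$ and $(b_k-b_{k-1})u_k^n\le A$. So
$$\limsup E[X_{(n+1)}]\le1+\binom N{n+1}A\sum_{k=1}^Ku_k. \tag{17}$$

Third,
$$\limsup\ \max_a\,(a-x_0)\bar F(a)^n\le\max\{A,\,1-x_0\}. \tag{18}$$
To see this, bound $\bar F$ by $u_k$ on $[b_k,b_k+\sigma]$ and by $\bar F(b_k+\sigma)\to u_{k+1}$ on the rest of the interval. Then let $\sigma\to0$.

*Part (a).* Let $\rho$ attain $\kappa_M$, and fix $\varepsilon\in(0,1)$. Take $x_0=0$, $A=1/\varepsilon$, $u_k=\varepsilon\rho^{k-1}$, and $b_k=A/u_k^n$. Let $K$ be the largest index with $b_K<H$, so that $K/\ln H\to1/(n\ln(1/\rho))$.

Theorem 5, (4), (17), and (18) give
$$\limsup R_E\le QA+1+\binom N{n+1}\frac1{1-\rho}=QA(1+C\varepsilon),$$
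where $C$ depends only on $M$ and $N$. By (16),
$$\sup_{\mathcal F_H}\frac{R_B}{R_E}\ge\frac{(1-\varepsilon)^{N-n}}{1+C\varepsilon}\,(K-1)\,\phi(\rho).$$
Divide by $\ln H$, let $H\to\infty$, and then let $\varepsilon\to0$. Since $R_B/R_E\le R_B/R_T$, this bound and (11) prove (a).

*Part (b).* Let $N=n+1$, $x_0=1$, $A=1/n$, $\rho=e^{-1/n}$, $u_k=\rho^k$, and $b_k=1+e^k/n$. Let $K$ be the number of positive integers $k$ with $b_k<H$. Then $1+\ell\le K+3$. The claim is trivial if $K\le1$, so assume $K\ge2$.

Put $w=(n+1)(1-\rho^K)$. Since $\rho\le n/(n+1)$, we have $w\ge1$ and $\sum_ku_k\le n$. By (17), $\limsup E[X_{(n+1)}]\le2$.

For $a\ge z$,
$$\Pi_z(a)\le z\bar F(z)^n+n(a-z)\bar F(a)^n.$$
By (18), the last term is at most $1+o(1)$ uniformly. It is uniformly $o(1)$ when $z\ge b_K$. Thus (4) gives $R_T\le E[X_{(n+1)}]+w+o(1)$, and Theorem 5 gives $\limsup R_E\le4+w\le5w$.

By concavity, $1-\rho^j\ge(j/K)(1-\rho^K)$ for $j\le K$. So (16) gives $\liminf R_B\ge w\,\phi(\rho)(K-1)/2$. With $t=M/n\ge1/2$,
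$$\phi(\rho)=1-\rho^M\big(1+M(1-\rho)\big)\ge1-e^{-t}(1+t)\ge0.09.$$
The supremum of $R_B/R_E$ is therefore at least
$$\max\{1,\ 0.009(K-1)\}\ge\frac{K+3}{120}\ge\frac{1+\ell}{120}.\qquad∎$$
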